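\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\E}{\mathbb{E}}

\title{Learning-Augmented Weighted Paging, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit weighted paging in the model where each request comes with a
prediction of when the same page will return. Bansal, Coester, Kumar, Purohit
and Vee proved that with $\ell$ distinct weights and perfect predictions the
randomized competitive ratio is $O(\log \ell)$, and asked for a simpler
algorithm.

We give one. It keeps a small integer counter for each page and, while the cache
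is overfull, decrements a randomly drawn counter. Its analysis consists of the
textbook exchange argument for Belady's rule, one potential function, and a
count of lottery tickets. The same proof improves the dependence on the
prediction error $\epsilon$: the expected cost is
$O(\log\ell\cdot\OPT+\epsilon)$ rather than
$O(\log\ell\cdot\OPT+\ell\epsilon)$.
\end{abstract}

\section{Introduction}

In weighted paging, an online algorithm manages a cache with room for $k$ pages.
Each requested page has to be placed in the cache, and fetching page $p$ costs
its weight $w_p>0$. The best randomized competitive ratio is $\Theta(\log k)$,
both for equal weights~\cite{FKLMSY} and in general~\cite{BBN}. For equal
weights, a little information about the future removes this loss altogether:
Belady's rule~\cite{Belady}, which evicts the page that will be needed last, is
optimal.

\paragraph{Learning-augmented setting.}
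Lykouris and Vassilvitskii~\cite{LV} proposed to supply this information through
predictions that may be wrong; see also~\cite{Rohatgi,Wei}. Such predictions are
less powerful when weights differ. Suppose that the weights take $\ell\le k$
distinct values, and call the pages of one weight a \emph{class}. Then even
perfect predictions leave lower bounds of $\Omega(\ell)$ for deterministic and
$\Omega(\log\ell)$ for randomized algorithms~\cite{ACEPS,JPS}.

Bansal, Coester, Kumar, Purohit and Vee~\cite{BCKPV} matched both bounds. Their
main result, the randomized one, has a long proof. It ranks the pages by
simulating Belady's rule for all cache sizes, reduces to offline solutions that
respect these ranks, and establishes a repeat property of rank sequences. The
algorithm then evolves a union of real intervals for each class in continuous
time, and is analyzed with three interacting potentials. They posed the problem
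of finding a simpler algorithm, and we know of no other proof of their bound.
This paper gives a proof that needs none of these ingredients.

\subsection{Prediction model and error}

The model and the error measure are those of~\cite{BCKPV}. The universe of pages
is finite and the input is fixed in advance. Step $t\in\{1,\dots,T\}$ reveals a
page $\sigma_t$ and a prediction $\tau_t$ of the time $a_t$ of its next request,
where $a_t=T+1$ if there is none. Request $s$ is a \emph{surprise} if some
request $t$ to the same class has $a_s<a_t$ and $\tau_s\ge\tau_t$. The error is
\[
  \epsilon:=\sum_{s\text{ is a surprise}} w_{\sigma_s}.
\]
Perfect predictions have $\epsilon=0$.

We write $\OPT$ for the optimal offline fetching cost and $w(A)$ for the total
weight of a set $A$ of pages. We read $O(\log \ell)$ as $O(1)$ when $\ell=1$,
and likewise for $k$. All caches start empty. A different initial cache lowers
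$\OPT$ by at most $k\max_p w_p$, so it only adds a constant to the bounds below.

\subsection{Our results}

\begin{theorem}\label{thm:main}
Weighted paging with predictions and $\ell$ classes admits a randomized online
algorithm whose expected cost is at most
\[
  \bigl(18\lceil\log_2\ell\rceil+27\bigr)\cdot\OPT+18\,\epsilon .
\]
In particular, it is $O(\log\ell)$-competitive when the predictions are perfect.
\end{theorem}

This implies the bound $O(\log\ell\cdot\OPT+\ell\epsilon)$ of~\cite{BCKPV} and
removes the factor $\ell$ from its error term. As in~\cite{BCKPV}, we design a
fractional algorithm and apply the standard rounding of~\cite{BBN}. A short
proof of the rounding is included in Appendix~\ref{app:round}, so the proof of
Theorem~\ref{thm:main} uses no outside result.

\paragraph{Robustness.}
The usual combination with an algorithm that ignores the predictions protects
against large errors (Appendix~\ref{app:robust}).

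\begin{theorem}\label{thm:robust}
In the same setting, a randomized online algorithm achieves competitive ratio
$O(\min\{\log\ell+\epsilon/\OPT,\ \log k\})$.
\end{theorem}

Our method also recovers the deterministic results of~\cite{BCKPV} in a few
lines (Appendix~\ref{app:det}).

\paragraph{Implications for interleaved caching.}
Our algorithm compares predictions only within a class. Hence, like that
of~\cite{BCKPV}, it also applies when the request sequence of each class is
known and an adversary interleaves the sequences. For equal weights, this model
was studied in~\cite{BGV}.

\subsection{Overview of techniques}

\paragraph{Update rule.}
Our starting point is the algorithm of Bansal, Buchbinder and
Naor~\cite{BBN,BBNsimple}, which uses no predictions. While the cache is
overfull, it raises the missing fraction $z_p$ of each cached page at a rate
proportional to $(z_p+\delta)/w_p$. The competitive ratio is
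$O(\log(1/\delta))$. Since every cached page pays for the additive term, one has
to take $\delta\approx1/k$.

Bansal et al.~\cite{BCKPV} avoid this loss by moving the multiplicative update
from pages to classes. We leave it on the pages and change only the additive
term. That term serves to start the eviction of pages with $z_p=0$. Among such
pages in one class, Belady's rule tells us where to start. So only $\ell$ pages
need the additive term at any moment, and we can afford $\delta\approx1/\ell$.

\paragraph{Potential function.}
The potential of~\cite{BBNsimple} essentially counts, with weights, how many
more doublings of $z_p$ it would take to remove the pages that the offline cache
lacks. The offline cache may lack a different page from the one that we have
chosen to start evicting. We therefore add the offline cost of the remaining
requests and minimize the sum over all offline caches. By the exchange argument,
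the minimizer can be made to agree with our choice.

\subsection{Other related work}

Evicting with probability inversely proportional to weight goes back to Raghavan
and Snir~\cite{RS}. Credits that are restored on each request appear in Young's
deterministic algorithm~\cite{Young}. Letting each class nominate its own
farthest-in-future page is the idea behind application-controlled
paging~\cite{BGV} and the deterministic algorithm of~\cite{BCKPV}. The posterior
viewpoint of Kesselheim, Molinaro, Patton and Singla~\cite{KMPS} first suggested
to us that a threshold of $1/\ell$ should suffice, although our proof does not
use it.

Bansal and Coester~\cite{BC} use dynamics similar to those of~\cite{BCKPV} for
online metric allocation. Chawla and Christou~\cite{CC} obtain a constant ratio
for weighted paging with perfect predictions when the requests are drawn
independently from a known distribution.

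\section{Remaining cost and exchanges}\label{sec:exchange}

A \emph{configuration} is a set of at most $k$ pages. For a configuration $C$
and $0\le t\le T$, let $V_t(C)$ be the least weight that must be evicted to
serve the requests after time $t$, starting from $C$:
\[
  V_t(C):=\min\sum_{s=t+1}^{T}w(C_{s-1}\setminus C_s).
\]
The minimum is over configurations $C_t=C,C_{t+1},\dots,C_T$ with
$\sigma_s\in C_s$ for all $s>t$. Starting from an empty cache, a page has to be
fetched before it is evicted, so $V_0(\emptyset)\le\OPT$.

Fix a time $t$, and let $p$ be a page whose latest request was at time $s\le t$.
We write $\tau(p):=\tau_s$ and $a(p):=a_s$, and call $p$ \emph{mispredicted} if
$s$ is a surprise. The only fact we need about predictions is the classical
exchange argument for Belady's rule.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $p\notin C$ and $q\in C$ be pages of the same class, both requested by time
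$t$, with $\tau(p)\le\tau(q)$. If $q$ is not mispredicted, then
$V_t(C-q+p)\le V_t(C)$.
\end{lemma}

\begin{proof}
Since $q$ is not mispredicted, $a(p)\le a(q)$. Let $C_t,\dots,C_T$ attain
$V_t(C)$. Let $u>t$ be the first time with $p\in C_u$ or $q\notin C_u$, and let
$u=T+1$ if there is none. Replace $C_s$ by $C_s-q+p$ for $t\le s<u$. All
requests after time $t$ are still served, because $u\le a(p)\le a(q)$. The
evictions change only in step $u$, and only for $p$ and $q$. In that step the
new sequence cannot evict $q$. If it evicts $p$, then $p\notin C_u$, so
$q\notin C_u$ by the choice of $u$, and the old sequence paid the same amount to
evict $q$.
\end{proof}

\section{Algorithm}\label{sec:alg}

Let $h:=1+\lceil\log_2\ell\rceil$. Each page $p$ has a \emph{credit}
$c_p\in\{0,1,\dots,h\}$, initially $0$. The fraction of $p$ in the cache is
\[
  x_p:=\begin{cases}1&\text{if }c_p=h,\\ 1-2^{-c_p}&\text{if }c_p<h.\end{cases}
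\]
We call $p$ \emph{full} if $c_p=h$ and \emph{partial} if $0<c_p<h$. Taking one
credit from a full page lowers $x_p$ by $2^{1-h}\le1/\ell$. Taking one from a
partial page doubles its missing fraction, that is, it lowers $x_p$ by $1-x_p$.

In each class that has full pages other than the current request $\sigma_t$, the
\emph{candidate} is the one among these pages with the largest $\tau(p)$, with
ties broken arbitrarily. Algorithm~\ref{alg:main} makes room in the cache by
repeated lotteries.

\begin{algorithm}[h]
\caption{Serving the request $\sigma_t$.}\label{alg:main}
\DontPrintSemicolon
$c_{\sigma_t}:=h$\;
\While{$\sum_p x_p>k$}{
  Let $S:=\{p: c_p>0\}$ and $m:=|S|-k$\;
  Give $n_p:=m$ tickets to each candidate, $n_p:=1$ to each partial page, and
  $n_p:=0$ to all other pages\;
  Draw a page $p$ with probability $\dfrac{n_p}{w_pZ}$, where
  $Z:=\sum_q n_q/w_q$\;
  $c_p:=c_p-1$\;
}
\end{algorithm}

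Inside the loop we have $|S|\ge\sum_px_p>k$. Hence $m\ge1$ and $S$ contains a
page other than $\sigma_t$, so some page has a ticket. Each draw uses up a
credit, so there are at most $hT$ draws in total. The page $\sigma_t$ has no
ticket, and so the loop ends with $x_{\sigma_t}=1$ and $\sum_px_p\le k$.

\paragraph{Rounding.}
Every $x_p$ is a multiple of $1/L$, where $L:=2^{h-1}$. We use the following
form of the rounding of~\cite{BBN}, proved in Appendix~\ref{app:round}.

\begin{lemma}[Rounding]\label{lem:round}
Suppose that numbers $x_p\in\{0,\frac1L,\dots,1\}$ start at $0$ and change
online. Let $F$ be the sum of all their increases, where increases of $x_p$ are
weighted by $w_p$. One can maintain online sets $D_1,\dots,D_L$, each of size at
most $\lceil\sum_px_p\rceil$, so that every page $p$ lies in exactly $Lx_p$ of
them and the total weight of all insertions is at most $9LF$.
\end{lemma}

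The actual paging algorithm picks $u\in\{1,\dots,L\}$ uniformly at the outset,
independently of the draws. It serves each request by moving to the set $D_u$ as
it stands when the loop ends. This set contains $\sigma_t$ and has at most $k$
pages. The expected cost is at most $9\,\E[F]$.

\section{Analysis}\label{sec:analysis}

Let $\On$ be the fractional eviction cost so far: it grows by $w_pd$ when $x_p$
drops by $d$. Theorem~\ref{thm:main} will follow from the next bound.

\begin{theorem}\label{thm:frac}
At the end of the input, $\E[\On]\le 2h\cdot\OPT+2\epsilon$.
\end{theorem}

When $t$ requests have arrived, the potential is
\[
  \Phi:=\min_{C}\Bigl\{h\,V_t(C)+\sum_{p\notin C}w_pc_p\Bigr\},
\]
where $C$ ranges over the configurations that contain $\sigma_t$ (over all
configurations if $t=0$). It is nonnegative, and initially it is at most
$hV_0(\emptyset)\le h\cdot\OPT$.

To account for errors, let $\Err$ start at $0$ and grow by $w_p$ whenever a full
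mispredicted page $p$ is drawn. After such a draw, $p$ is not full again until
its next request. So each surprise is counted at most once, and
$\Err\le\epsilon$.

There are two kinds of events: the \emph{arrival} of a request, which advances
$t$ and sets $c_{\sigma_t}:=h$, and a \emph{draw}. We show that neither
increases $\On+2\Phi-2\Err$ in expectation. For a draw, expectations are
conditioned on the past, and $S$, $m$, $n_p$ and $Z$ are as in
Algorithm~\ref{alg:main}.

\subsection{Arrival of a request}

\begin{lemma}\label{lem:arrival}
An arrival does not increase $\Phi$.
\end{lemma}

\begin{proof}
Let $c$ be the credits and $C$ a minimizer just before $\sigma_t$ arrives. By
the definition of $V$, some configuration $C'\ni\sigma_t$ has
$V_{t-1}(C)=w(C\setminus C')+V_t(C')$. Credits outside $C'$ do not change, and
every credit is at most $h$. So the new potential is at most
\[
  hV_t(C')+\sum_{p\notin C'}w_pc_p
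  \;\le\; hV_t(C')+h\,w(C\setminus C')+\sum_{p\notin C}w_pc_p ,
\]
and the right-hand side is the old potential.
\end{proof}

\subsection{Online cost of a draw}

\begin{lemma}\label{lem:cost}
In each draw, $\E[\Delta\On]\le 2m/Z$.
\end{lemma}

\begin{proof}
The weight of a page cancels against the factor $1/w_p$ in its probability.
There are at most $\ell$ candidates. Each has $m$ tickets and loses a fraction
of at most $1/\ell$ if drawn. A partial page $p$ has one ticket and loses
$1-x_p$. Since the cache is overfull,
\[
  Z\cdot\E[\Delta\On]\;\le\; m+\sum_{p\text{ partial}}(1-x_p)
  \;=\;m+|S|-\sum_px_p\;<\;2m. \qedhere
\]
\end{proof}

\subsection{Change of the potential in a draw}

\begin{lemma}\label{lem:progress}
In each draw, $\E[\Delta\Err-\Delta\Phi]\ge m/Z$.
\end{lemma}

\begin{proof}
Call a page \emph{good} if some minimizer in the definition of $\Phi$ omits it,
or if it is full and mispredicted. No draw increases $\Phi$ or decreases $\Err$.
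Drawing a good page $p$ lowers $\Phi$ by $w_p$ or raises $\Err$ by $w_p$. Hence
\[
  \E[\Delta\Err-\Delta\Phi]\;\ge\;\frac1Z\sum_{p\text{ good}}n_p ,
\]
and it remains to show that the good pages hold at least $m$ tickets.

Take a minimizer $C$. Since $|C|\le k$, the set $S\setminus C$ has at least $m$
pages, and all of them are good. If they are all partial, we are done.

Otherwise some $p\notin C$ is full. As $\sigma_t\in C$, we have $p\ne\sigma_t$,
so the class of $p$ has a candidate $q$, and $\tau(p)\le\tau(q)$. This candidate
holds $m$ tickets, so it suffices to show that it is good. That is immediate if
$q\notin C$ or $q$ is mispredicted. In the remaining case consider $C':=C-q+p$.
It contains $\sigma_t$, since $q\ne\sigma_t$. Lemma~\ref{lem:exchange} gives
$V_t(C')\le V_t(C)$, and $w_pc_p=w_qc_q$ because both pages are full and in the
same class. So $C'$ is also a minimizer, and it omits $q$.
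\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:frac}]
Arrivals leave $\On$ and $\Err$ unchanged. So by
Lemmas~\ref{lem:arrival}--\ref{lem:progress}, no event increases
$\On+2\Phi-2\Err$ in conditional expectation. This quantity is initially at most
$2h\cdot\OPT$, and there are at most $(h+1)T$ events. Its expected final value
is therefore at most $2h\cdot\OPT$. Now use $\Phi\ge0$ and $\Err\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At the end of the input, $F=\On+\sum_pw_px_p$. Every page with $x_p>0$ has been
requested, and hence fetched by the offline optimum, so $F\le\On+\OPT$. The
expected cost of the paging algorithm is thus at most
$9\,\E[F]\le(18h+9)\,\OPT+18\epsilon$, which is the stated bound.
\end{proof}

\appendix

\section{Rounding}\label{app:round}

The argument is the balanced rounding of Bansal, Buchbinder and Naor~\cite{BBN},
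specialized to $L$ equally likely caches. Coester and Cosson~\cite{CoCo} give a
rounding of this kind for the $k$-server problem.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
For $j\in\mathbb Z$, let \emph{group} $j$ consist of the pages with
$2^j\le w_p<2^{j+1}$, and let $N_j:=L\sum_{p:\,w_p\ge2^j}x_p$. The \emph{quota}
of $D_u$ in group $j$ is the number of integers in $(N_{j+1},N_j]$ that are
congruent to $u$ modulo $L$. Within a group, any two quotas differ by at most
one. The quotas of $D_u$ add up to the number of such integers in
$(0,L\sum_px_p]$, which is at most $\lceil\sum_px_p\rceil$. Starting from empty
sets, we keep every set exactly at its quota in every group.

Split the changes of $x$ into steps in which one $x_p$ changes by $\pm1/L$. In
such a step, insert $p$ into a set that lacks it or delete $p$ from a set that
has it, according to the sign. Let $g$ be the group of $p$. Groups above $g$ are
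unaffected. In group $g$, one quota and the count of one set have each changed
by one, in the same direction. In a group $j<g$, the interval $(N_{j+1},N_j]$
has shifted by one. So in each group $j\le g$, either all sets meet their
quotas, or one set is one page over, another is one page under, and the rest
meet theirs.

In the latter case the first set has more pages of group $j$ than the second,
since their quotas differ by at most one. It therefore has a page of this group
that the second lacks, and we move that page across. This restores the quotas
and preserves the number of sets containing each page. The moves insert a total
weight of at most $\sum_{j\le g}2^{j+1}\le4w_p$.

Thus an increase of $x_p$ costs at most $5w_p$ and a decrease at most $4w_p$.
Each page has at most as many decreases as increases, so the total is at most
$9LF$.
\end{proof}

\section{Robustness}\label{app:robust}

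\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $A_0$ be the algorithm of Theorem~\ref{thm:main}. Let $A_1$ be its variant
with $h:=1+\lceil\log_2k\rceil$ in which every full page other than $\sigma_t$
is a candidate. All these pages were full at the end of the previous request, so
there are at most $k$ of them, and Lemma~\ref{lem:cost} still holds. In
Lemma~\ref{lem:progress}, the full page $p\notin C$ now holds $m$ tickets
itself, so the term $\Err$ can be dropped. Hence $A_1$ has expected cost
$O(\log k)\cdot\OPT$, which is the bound of~\cite{BBN}.

We combine the two algorithms by doubling, as in~\cite{FRR}. Scale the smallest
weight to $1$ and simulate both. In phase $j=0,1,\dots$ we copy the cache of
$A_{j\bmod2}$. Before serving a request, we increase $j$ until the total cost of
$A_{j\bmod2}$, including this request, is at most $2^j$.

Each of our fetches in phase $j$, including those for the switch, can be matched
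to a distinct fetch of the same page that $A_{j\bmod 2}$ has made by then. So
phase $j$ costs at most $2^j$. If the last phase is $J$, we pay less than
$2^{J+1}$ in total. Each of $A_0$ and $A_1$ pays at least $2^{J-2}$: for $J\ge2$
because phases $J-2$ and $J-1$ have ended, and otherwise because it fetches a
page. For every outcome of the random choices we therefore pay at most $8$ times
the smaller of their costs. Taking expectations completes the proof.
\end{proof}

\section{Deterministic algorithm}\label{app:det}

The algorithm in this section is the water-filling algorithm of~\cite{BCKPV};
only the analysis is different. Let $\omega_i$ be the weight of class $i$, let
$S$ be the cache, and let $S_i$ be its part in class $i$. Each class has a level
$\alpha_i\in[0,\omega_i]$, initially $0$. On a request, add $\sigma_t$ to $S$.
If now $|S|>k$, raise the levels of all classes that meet $S-\sigma_t$ at unit
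speed, until one of them, say $i$, has $\alpha_i=\omega_i$. Then evict the page
$q\in S_i-\sigma_t$ with the largest $\tau(q)$ and reset $\alpha_i:=0$.

\begin{theorem}
This algorithm has cost at most $\ell\cdot(\OPT+\epsilon)+k\max_pw_p$.
\end{theorem}

\begin{proof}
Let $R$ be the total time spent raising levels. The evicted weight is at most
$\ell R$, and the fetched weight exceeds it by at most $k\max_pw_p$. So it
suffices to show that $R\le\OPT+\epsilon$. With $C$ ranging as in
Section~\ref{sec:analysis}, let
\[
  \Phi:=\min_C\Bigl\{V_t(C)
     +\sum_i\max\bigl\{0,\ w(S_i\setminus C)-\alpha_i\bigr\}\Bigr\}.
\]
This is nonnegative and initially at most $\OPT$. An arrival does not increase
it: for $C$ and $C'\ni\sigma_t$ as in the proof of Lemma~\ref{lem:arrival}, the
sum grows by at most $w(C\setminus C')$.

When the levels start to rise, a minimizer $C$ omits some page of $S-\sigma_t$.
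The class $i$ of this page has $w(S_i\setminus C)\ge\omega_i\ge\alpha_i$
throughout the rise. So $\Phi$ falls by at least the duration of the rise.

Finally, consider the eviction of $q$ from class $i$ together with the reset,
and let $C$ be a minimizer just before it. The term of class $i$ grows by at
most $\omega_i$, and it is unchanged if $S_i\subseteq C$ or $q\notin C$.
Otherwise $q\in C$, and some $p\in S_i-\sigma_t$ lies outside $C$. If $q$ is not
mispredicted, then by Lemma~\ref{lem:exchange} the configuration $C-q+p$ is a
minimizer that omits $q$, and we use it instead. So $\Phi$ grows only when a
mispredicted page is evicted, and by at most $\epsilon$ in total. Hence
$R\le\OPT+\epsilon$.
\end{proof}

The doubling in Appendix~\ref{app:robust} is deterministic. Applied to this
algorithm and to a deterministic $k$-competitive algorithm for weighted
paging~\cite{Young}, it gives the ratio
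$O(\min\{\ell+\ell\epsilon/\OPT,\ k\})$ of~\cite{BCKPV}.

\end{document}
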